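# Exponential Lower Bounds on Cost Reduction for the Bicriteria Minimum-cost Circulation Problem

Claude

*Autonomous unpublished manuscript*

## Foreword

With one criterion, the costs of a circulation problem on $m$ edges can be replaced by integers of $O(m^3)$ bits without changing the optimal solutions. This paper shows that two criteria admit no such reduction on the same network. To keep every solution that is the unique optimum of a positively weighted sum, $2^{\Theta(m)}$ bits per cost are sufficient and, in the worst case, necessary. If these solutions may be shared among several cost pairs of polynomial length, then $2^{\Omega(m/\log^2 m)}$ pairs can be required. The length needed to keep the entire set of efficient solutions has a computable bound if and only if Hilbert's tenth problem over the rationals is decidable. According to recent preprints, it is not.

## 1. Introduction

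In interactive multicriteria decision making, one model is solved many times. The decision maker names an aspiration level $q_i$ and a reservation level $r_i>q_i$ for each criterion $f_i$, inspects the resulting solution, and then changes the levels. Katoh [10] studied one such round for two criteria on a network.

Let $G=(V,E)$ be a directed graph with $m$ edges and finite integer bounds $a(e)\le b(e)$, which may be negative. Let $X\ne\emptyset$ be the polytope of circulations $x$ with $a\le x\le b$. A *cost pair* $c=(c_1,c_2)\in\mathbb R^E\times\mathbb R^E$ defines the criteria $f_i(x)=c_i\cdot x$. The *bicriteria minimum-cost circulation problem* is

$$\text{BMCP}:\quad \underset{x\in X}{\text{minimize}}\ \max_{i=1,2}\ \frac{f_i(x)-r_i}{r_i-q_i}. \tag{1}$$

Katoh gives two methods for BMCP. Both call a single-criterion algorithm on

$$P(\lambda):\quad \underset{x\in X}{\text{minimize}}\ (c_1+\lambda c_2)\cdot x. \tag{2}$$

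The first is a binary search on $\lambda$. For integer data it makes $O(\log M)$ calls, where $M$ is polynomial in the size of the graph, the largest cost and the largest bound [10, Section 2]. He sets it aside because of the factor $\log M$, and obtains a strongly polynomial algorithm from the parametric search of Megiddo [11]. Bounds of the same two kinds appear in the later work of Holzhauser, Krumke and Thielen [8] on flows with a budget constraint.

For one criterion there is a general way to remove such a factor. Frank and Tardos [5] showed how to replace any $w\in\mathbb Q^m$, given an integer $N\geq 1$, by an integer vector with entries at most $2^{4m^3}(N+1)^{m(m+2)}$ in absolute value. The replacement keeps the sign of $w\cdot z$ for all integer $z$ with $\|z\|_1\le N$. Bentert et al. [2] applied this to many nonadditive objectives.

It is natural to try the same for BMCP. One would shorten the cost pair once, before the levels are known. In each round one would run the binary search with the short costs and judge the resulting circulations by the original criteria.

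Say that $c$ *exposes* $x$ if $x$ is the unique optimum of $P(\lambda)$ for some $\lambda>0$. Such an $x$ is the unique optimum of (1) for $r_i=f_i(x)$ and $q_i=r_i-1$. It is a vertex of $X$, so it cannot be assembled as a convex combination of other solutions. Hence the short costs must also expose $x$, if the scheme is to work however the subroutine breaks ties.

We prove that this route to a strongly polynomial binary search is closed.

1. Keeping all exposed solutions requires $2^{\Omega(m)}$ bits per cost in the worst case, even if all bounds lie in $[-3,3]$. Conversely, $2^{O(m)}$ bits always suffice (Theorem 1).
2. A list of cost pairs that together expose these solutions can require $2^{\Omega(m^{1/3})}$ bits in total. If the costs have a prescribed polynomial length, it can require $2^{\Omega(m/\log^2m)}$ members, while $3^m$ always suffice (Theorem 2).
3. The length needed to keep exactly the same efficient solutions has a computable bound in $m$ if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable (Theorem 3). By the preprints [13, 3], there is therefore no such bound. Nothing else here depends on those preprints.

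These statements concern costs on the same network, chosen independently of the levels. They do not bound the running time of general algorithms for BMCP. The original costs in the examples are necessarily long themselves.

We know of no earlier superpolynomial lower bound for this question. There can be exponentially many efficient vertices, as Ruhe [15] showed with a network of Zadeh [17]. Counting them gives at most a linear bound on the number of bits, because $X$ has at most $3^m$ vertices.

The closest results come from discrete geometry. They are Mnëv's universality theorem [12], the exponential bit bound for order types by Goodman, Pollack and Sturmfels [6], the link to Hilbert's tenth problem found by Sturmfels [16], and the universality of allowable sequences proved by Hoffmann and Merckx [7]. We borrow von Staudt's multiplication and repeated squaring from this line of work. Those theorems prescribe all orientations or all slope comparisons in a configuration. An optimal circulation reveals only the signs of its residual cycles, and every edge added to enforce a comparison brings two new free costs. Section 3 overcomes this with a five-edge network. The ladders in Section 5 adapt Zadeh's doubling, in the form given by Disser and Skutella [4].

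Section 2 collects preliminaries and proves the upper bound. Section 3 studies the five-edge network, and Section 4 builds the first example from it. Section 5 treats lists, and Section 6 treats the whole set of efficient solutions.

## 2. Basic Concepts and Properties

Logarithms are to base 2. Let $\|c\|$ be the largest absolute value of an entry of $c_1$ or $c_2$. An *$L$-bit pair* is an integer pair with $\|c\|\le 2^L$, where $L\ge0$.

For real $\lambda$, let $X_c^*(\lambda)$ be the optimal face of (2). The values of $\lambda$ at which a given $x$ is the unique optimum form an open interval. A number $\lambda>0$ is a *joint point* if $f_2$ is not constant on $X_c^*(\lambda)$.

A solution is *efficient* if no other solution is as good in both criteria and better in one. By Isermann's theorem [9], the set of efficient solutions is

$$\operatorname{Eff}(c)=\bigcup_{\lambda>0}X_c^*(\lambda). \tag{3}$$

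The *sign pattern* of $c$ is the list of the signs of

$$z\cdot c_1,\qquad z\cdot c_2,\qquad (z\cdot c_1)(z'\cdot c_2)-(z'\cdot c_1)(z\cdot c_2)\qquad\bigl(z,z'\in\{0,\pm1\}^E\bigr). \tag{4}$$

**Lemma 1.** Cost pairs with the same sign pattern have the same efficient solutions and expose the same solutions.

**Proof.** A circulation is optimal if and only if it has no negative residual cycle. Thus $X_c^*(\lambda)$ is determined by the signs of the functions $z\cdot c_1+\lambda\, z\cdot c_2$ with $z\in\{0,\pm1\}^E$. The sign pattern determines the signs of these functions for small $\lambda>0$, which of them change sign at a positive value, and the order of those values, including ties. It therefore determines the family $\{X_c^*(\lambda)\mid\lambda>0\}$. □

**Lemma 2.** For every real pair $c$, some $2^{O(m)}$-bit pair exposes all solutions exposed by $c$.

**Proof.** We use the following result of Basu, Pollack and Roy [1, Theorem 4.1.2]. A solvable finite system of strict polynomial inequalities in $k$ real variables, of degree at most $d$ and with $\tau$-bit integer coefficients, has a rational solution whose numerators and denominators have $\tau d^{O(k)}$ bits.

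All pairs close enough to $c$ expose the finitely many solutions exposed by $c$. Choose one at which no nonzero polynomial in (4) vanishes. Its sign pattern is described by strict inequalities of degree at most 2 in $2m$ variables, with coefficients in $\{0,\pm1,\pm2\}$. Take a rational solution as above, clear denominators, and apply Lemma 1. □

**Lemma 3.** Let $\operatorname{Eff}(c')=\operatorname{Eff}(c)$. For each joint point $\lambda$ of $c$ there is $\mu>0$ with $X_{c'}^*(\mu)=X_c^*(\lambda)$. Different joint points give different values of $\mu$.

**Proof.** A face contained in a union of faces lies in one of them, as one sees by taking a relative interior point. Using (3) twice, we find $\mu,\lambda'>0$ with
$$X_c^*(\lambda)\subseteq X_{c'}^*(\mu)\subseteq X_c^*(\lambda').$$
The face $X_c^*(\lambda)$ contains two solutions with different values of $f_2$. They cannot both be optimal under $c$ at any parameter other than $\lambda$. This gives $\lambda'=\lambda$, and also the last assertion. □

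We shall twice send a parameter value $\mu_\infty$ to infinity. For an affine function $h(\mu)$ and $\mu\ne\mu_\infty$, put

$$\eta=\frac1{\mu_\infty-\mu},\qquad \hat h(\eta)=\eta\,h(\mu). \tag{5}$$

Then $\hat h$ is affine in $\eta$, with slope $h(\mu_\infty)$. For $\mu<\mu_\infty$, the number $\eta$ increases with $\mu$, and $\hat h(\eta)$ has the sign of $h(\mu)$.

## 3. The Outline of the Construction

Our examples are made of copies of one small network $\Gamma$. The copies interact through the common parameter. Each copy forces a quadratic inequality on five parameter values, whatever its costs are, and a chain of these inequalities forces repeated squaring.

The network $\Gamma$ has vertices $o,u,v$ and edges
$$e_1=(o,u),\quad e_2=(u,v),\quad e_3=(v,o),\quad e_4=(u,o),\quad e_5=(o,v).$$
A circulation is given by its values $(x_1,x_2,x_3)$ on $e_1,e_2,e_3$. The flows on $e_4$ and $e_5$ are then $x_1-x_2$ and $x_3-x_2$. The bounds are

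$$0\le x_1\le2,\quad 0\le x_2\le 2,\quad 0\le x_3\le3,\quad -1\le x_1-x_2\le1,\quad -3\le x_3-x_2\le1. \tag{6}$$

If $e_i$ has cost $w_i$, the objective is $F(x)=\alpha x_1+\beta x_2+\gamma x_3$, where

$$\alpha=w_1+w_4,\qquad \beta=w_2-w_4-w_5,\qquad \gamma=w_3+w_5. \tag{7}$$

Put $\sigma=\alpha+\beta+\gamma$. We call $\alpha,\beta,\gamma,\alpha+\beta,\beta+\gamma,\sigma$ the six *cycle costs*. Each is a signed sum of at most three edge costs. We single out three circulations,
$$S_-=(1,2,0),\qquad S_0=(0,0,0),\qquad S_+=(2,1,2).$$

**Lemma 4.**

(i) $S_-$ is the unique optimum if and only if $\alpha>0$, $\gamma>0$ and $\alpha+\beta<0$.

(ii) $S_0$ is the unique optimum if and only if $\alpha,\beta,\gamma>0$.

(iii) $S_+$ is the unique optimum if and only if $\sigma<0$, $\beta+\gamma>0$ and $\gamma<0$.

**Proof.** For necessity, compare

- $S_-$ with $(2,2,0)$, $(1,2,1)$, $(0,1,0)$;
- $S_0$ with the three unit vectors;
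- $S_+$ with $(1,0,1)$, $(2,2,3)$, $(2,1,1)$.

All these points satisfy (6). Sufficiency is clear in (ii). In (i) and (iii) it follows from

$$F(x)-F(S_-)=\alpha\,[1+x_1-x_2]+\gamma\,[x_3]-(\alpha+\beta)\,[2-x_2], \tag{8}$$

$$F(x)-F(S_+)=-\sigma\,[2-x_1]+(\beta+\gamma)\,[1-x_1+x_2]-\gamma\,[1-x_3+x_2]. \tag{9}$$

The expressions in square brackets are nonnegative by (6). They vanish together only at $S_-$ in (8), and only at $S_+$ in (9). □

**Lemma 5.** Let the edge costs of $\Gamma$ be arbitrary affine functions of $\mu$. Suppose that the unique optima at $\mu_0<\mu_1<\mu_2<\mu_3<\mu_\infty$ are $S_-,S_0,S_0,S_+,S_+$, respectively. Then the numbers $\eta_i=1/(\mu_\infty-\mu_i)$ satisfy

$$(\eta_1-\eta_0)(\eta_3-\eta_0)>(\eta_2-\eta_0)^2. \tag{10}$$

**Proof.** Put $d_i=\eta_i-\eta_0$ and $\kappa=d_2/d_1>1$. By (5), $\hat h(\eta_0+d)=\hat h(\eta_0)+d\,h(\mu_\infty)$ for every affine $h$. Substituting this and using $\kappa d_1=d_2$, one verifies

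$$\hat\sigma(\eta_0+\kappa d_2)=\kappa\hat\alpha(\eta_2)+\kappa\hat\beta(\eta_1)+\hat\gamma(\eta_2)-(\kappa-1)(\hat\alpha+\hat\beta)(\eta_0)+(\kappa-1)d_2\,(\beta+\gamma)(\mu_\infty).$$

By Lemma 4, each of the five terms on the right, taken with its sign, is positive. The same lemma gives $\hat\sigma(\eta_2)>0>\hat\sigma(\eta_3)$, so $\hat\sigma$ is decreasing. Hence $\eta_3>\eta_0+\kappa d_2$, which is (10). □

## 4. Description and Analysis of the Example

Fix $K\ge2$. Let $\Pi$ be a set of pairs $(i,j)$ with $1\le i\le j\le K$ that contains every pair $(k,k)$. The network $G(\Pi)$ consists of one copy $\Gamma_{ij}$ of $\Gamma$ for each $(i,j)\in\Pi$, with the vertices $o$ identified. Its circulation polytope is the product of those of the copies. For $1\le k\le K$, let $x^k$ be the circulation whose restriction to $\Gamma_{ij}$ is
$$S_-\ \text{ if }k<i,\qquad S_0\ \text{ if }i\le k\le j,\qquad S_+\ \text{ if }k>j.$$

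Put $H_k=2^{3^k}$ and $I_k=[H_k-1,H_k+1]$. Define an integer pair $c$ by giving the edges of $\Gamma_{ij}$ the parametric costs

$$(w_1,\dots,w_5)=(-\tau,\ 0,\ H_j^2,\ H_j,\ -H_j\tau),\qquad \tau=\lambda-H_i+3. \tag{11}$$

**Lemma 6.** $X_c^*(\lambda)=\{x^k\}$ for every $\lambda\in I_k$.

**Proof.** Write $H=H_j$. In $\Gamma_{ij}$ we have
$$\alpha=H-\tau,\qquad \beta=H(\tau-1),\qquad \gamma=H(H-\tau),$$
$$\alpha+\beta=(H-1)\tau,\qquad \beta+\gamma=H^2-H,\qquad \sigma=H^2-\tau.$$
Note that $H_1=8$ and $H_{k+1}=H_k^3$. For $\lambda\in I_k$ it follows that $\tau<0$ if $k<i$, that $1<\tau<H$ if $i\le k\le j$, and that $\tau>H^2$ if $k>j$. Apply Lemma 4. □

The *spread* of a finite set of reals is its diameter divided by the least distance between two of its members.

**Lemma 7.** Let $t\ge5$ and $k_1<\dots<k_t$. Suppose that $\Pi$ contains $(k_2,k_3)$ and all $(k_3,k_h)$ with $4\le h\le t-2$.

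(i) If $c'$ is a real pair and $\mu_1,\dots,\mu_t$ are reals with $X_{c'}^*(\mu_h)=\{x^{k_h}\}$, then the spread of $\{\mu_1,\dots,\mu_t\}$ exceeds $2^{2^{t-6}}$.

(ii) If an $L$-bit pair exposes $x^{k_1},\dots,x^{k_t}$, then $t<6+\log(3L+7)$.

**Proof.** (i) The $\mu_h$ are distinct, and we first determine their order. Let $g<h<i$. The copy indexed by $(k_i,k_i)$ has the unique optimum $S_-$ at $\mu_g$ and $\mu_h$, and $S_0$ at $\mu_i$. So $\mu_i$ is not between $\mu_g$ and $\mu_h$. The copy indexed by $(k_g,k_g)$ shows likewise that $\mu_g$ is not between $\mu_h$ and $\mu_i$. Hence the sequence is monotone. Negating $c_2'$ and all $\mu_h$ if necessary, we may assume that it increases.

Put $\eta_h=1/(\mu_t-\mu_h)$ and $\rho_h=(\eta_h-\eta_2)/(\eta_3-\eta_2)$ for $h<t$. Apply Lemma 5 to the copy $(k_2,k_3)$ at $\mu_1,\mu_2,\mu_3,\mu_4,\mu_t$. It gives
$$(\eta_2-\eta_1)(\eta_4-\eta_1)>(\eta_3-\eta_1)^2.$$
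The inequality of arithmetic and geometric means yields $\eta_2+\eta_4>2\eta_3$, that is, $\rho_4>2$.

For $4\le h\le t-2$, apply Lemma 5 to the copy $(k_3,k_h)$ at $\mu_2,\mu_3,\mu_h,\mu_{h+1},\mu_t$. It gives $\rho_{h+1}>\rho_h^2$. Therefore

$$2^{2^{t-5}}<\rho_{t-1}=\frac{\mu_{t-1}-\mu_2}{\mu_t-\mu_{t-1}}\cdot\frac{\mu_t-\mu_3}{\mu_3-\mu_2},$$

and the right side is at most the square of the spread.

(ii) Put $C=2^L$. Every cycle cost is affine in $\mu$, with integer coefficients of absolute value at most $3C$. The zeros of the nonconstant ones lie in $[-3C,3C]$, and distinct zeros differ by at least $1/(9C^2)$.

By Lemma 4, the reals at which $x^{k_h}$ is the unique optimum form an open interval whose finite ends are such zeros. These intervals are nonempty and disjoint. Take $\mu_h$ to be the midpoint of its interval, or the point at distance 1 from its end if the interval is unbounded. The spread is then at most
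$$(6C+2)\cdot9C^2\le72C^3<2^{3L+7}.$$
Now apply (i). □

Let $K\ge5$, and let $\Pi$ consist of all $(k,k)$, the pair $(2,3)$, and the pairs $(3,k)$ with $4\le k\le K-2$. Then $|\Pi|\le2K$, and Lemma 7 applies with $t=K$. Together with Lemmas 2 and 6, this proves our first result.

**Theorem 1.** For every $K\ge5$ there are a network with at most $10K$ edges and all bounds in $[-3,3]$, and an integer pair exposing $K$ circulations, such that every $L$-bit pair exposing these circulations has
$$3L+7>2^{K-6}.$$
The number of bits per cost needed to keep all exposed solutions of a network with $m$ edges is thus $2^{\Theta(m)}$ in the worst case.

**Remark 1.** Real costs do not rescue the binary search. The ends of an interval and all midpoints reachable in $h$ halvings form a set of spread $2^h$. By Lemma 7(i), for every real pair and every starting interval, some $x^k$ is not the unique optimum at any point reachable in $h\le 2^{K-6}$ halvings.

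**Remark 2.** Both cost vectors must be long. Suppose that one vector of an integer pair exposing all $x^k$ has $L$-bit entries. With this vector fixed, the remaining polynomials in (4) are linear in the other vector, with integer coefficient vectors of $\ell_1$-norm at most $2m^22^L$. The Frank–Tardos theorem and Lemma 1 shorten the other vector to $O(m^3+m^2L)$ bits. Theorem 1 then gives $L=2^{\Omega(m)}$.

## 5. Lists of Cost Pairs

The example of Section 4 has few exposed solutions. They could be shared among a few short cost pairs, with one search for each pair. We now construct exponentially many exposed solutions of which any short pair exposes only a very small fraction.

Fix $K\ge2$ and $R\ge1$. Let $G_0=G(\Pi)$, where $\Pi$ now contains all pairs $i\le j$. Let $X_0$ be its polytope and $c$ its cost pair (11). We shall drive $R$ copies of $G_0$ by successive "digits" of $\lambda$. Put $Q=H_K+1$, $d(l)=(l-1)(K-1)$ and $D=d(R)$.

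**Lemma 8.** There are rationals $\theta_1,\dots,\theta_D$ and $\omega_1,\dots,\omega_R$ such that the functions

$$\zeta_0=\lambda,\qquad \zeta_i=\min\{\zeta_{i-1},\,2\theta_i-\zeta_{i-1}\},\qquad y_l=Q^{\,l-1}\zeta_{d(l)}+\omega_l \tag{12}$$

have the following property. For every word $J=(k_1,\dots,k_R)\in\{1,\dots,K\}^R$ there is $\lambda_J>0$ at which $y_l\in I_{k_l}$ for all $l$, and no minimum in (12) is tied. For $i\le d(l)$, the term attaining the $i$-th minimum at $\lambda_J$ depends only on $k_1,\dots,k_{l-1}$.

**Proof.** Call $\varphi_\theta(y)=\min\{y,2\theta-y\}$ the fold at $\theta$. Let $T$ be the map that applies the folds at $(H_1+H_j)/2$ for $j=K,K-1,\dots,2$, and then the affine map $y\mapsto Q(y-H_1)$.

A point of $I_k$ lies strictly below the folding points with $j>k$. If $k\ge2$, it lies strictly above the one with $j=k$, and that fold maps $I_k$ onto $I_1$. The interval $I_1$ lies strictly below all folding points. Thus $T$ maps $I_k$ onto $[-Q,Q]$ without ties, and the terms chosen depend only on $k$.

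Set $y_1=\lambda$ and $y_{l+1}=T(y_l)$. Since $[-Q,Q]$ contains every $I_k$, choosing preimages backwards from $I_{k_R}$ gives $\lambda_J\in I_{k_1}$. Finally, $\varphi_\theta\circ A=A\circ\varphi_{A^{-1}(\theta)}$ for every increasing affine map $A$, with the same term chosen on both sides. Moving all affine maps to the end gives the form (12). □

For each $s\in\{1,H_1,\dots,H_K\}$ we attach a *ladder* to a common vertex $o$. It has vertices $p_i,\bar p_i$ for $0\le i\le D$ and the following edges.

| Edges | Range | Cost |
|---|---|---|
| initial: $(o,p_0)$, $(\bar p_0,o)$ | | $s\lambda$ |
| straight: $(p_{i-1},p_i)$, $(\bar p_i,\bar p_{i-1})$ | $1\le i\le D$ | $0$ |
| crossing: $(\bar p_{i-1},p_i)$, $(\bar p_i,p_{i-1})$ | $1\le i\le D$ | $2s\theta_i$ |
| fixed: $(p_i,\bar p_i)$ | $0\le i\le D$ | $0$ |

Let $U=15R|\Pi|$ and $U_i=2^{D-i}U$. Both bounds of $(p_i,\bar p_i)$ equal $U_i$. All other ladder edges have bounds $[0,2U_0]$.

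Next attach $R$ copies of $G_0$ at $o$. In copy $l$, give each edge $e$ the constant cost $Q^{1-l}(c_1(e)+\omega_lc_2(e))$. By (11), an edge with $c_2(e)\ne0$ has tail $o$, and $c_2(e)=-s$ for one of the values $s$ above. Move its tail to the vertex $\bar p_{d(l)}$ of ladder $s$.

The resulting network has at most
$$\tfrac52RK(K+1)+(K+1)(5D+3)\le10RK^2$$
edges. Its costs are rational and can be scaled to integers. The conservation equations at the vertices $u,v$ are unchanged, so every feasible circulation restricts to a member of $X_0$ on each copy.

Fix a word $J$. In every ladder take the two initial edges. At level $i$, add the straight edges if the first term attains the $i$-th minimum in (12) at $\lambda_J$, and add the crossing edges otherwise. This gives a tree $\mathcal T_J$ rooted at $o$ and spanning the ladder vertices, with two paths from $o$ in each ladder.

For $\xi^1,\dots,\xi^R\in X_0$, define a circulation $\Lambda_J(\xi^1,\dots,\xi^R)$ as follows. It equals $\xi^l$ on copy $l$, has the prescribed values on the fixed edges, and vanishes on the other ladder edges outside $\mathcal T_J$. Conservation determines its values on $\mathcal T_J$ uniquely.

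**Lemma 9.** Every $\Lambda_J(\xi^1,\dots,\xi^R)$ is feasible, and $x^J=\Lambda_J(x^{k_1},\dots,x^{k_R})$ is the unique optimum at $\lambda_J$.

**Proof.** The tree edge joining $p_i$ to its parent enters $p_i$, and the one joining $\bar p_i$ to its parent leaves $\bar p_i$. Each of these vertices has one descendant at every later level. Sum the conservation equations over such a vertex and its descendants. The flow on its parent edge is $U_i$, plus a signed sum of $U_{i+1},\dots,U_D$ and of flows on some edges of the copies.

The copies have $U/3$ edges, each with flow at most 3 in absolute value. The signed sum is therefore at most $\sum_{h>i}U_h+U=U_i$ in absolute value. So the flow lies in $[0,2U_i]$, which proves feasibility.

At $\lambda=\lambda_J$, take the potentials $\pi(p_i)=s\zeta_i$ and $\pi(\bar p_i)=-s\zeta_i$ in ladder $s$, and $\pi=0$ elsewhere. Adding $\pi(\text{tail})-\pi(\text{head})$ to each edge cost does not change the cost of any circulation. The initial edges now cost 0. The straight and crossing edges at level $i$ cost $s(\zeta_{i-1}-\zeta_i)$ and $s(2\theta_i-\zeta_{i-1}-\zeta_i)$, respectively. These costs are zero on $\mathcal T_J$ and positive off it. The fixed edges contribute a constant. An edge $e$ of copy $l$ now costs
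$$Q^{1-l}\bigl(c_1(e)+\omega_lc_2(e)\bigr)+c_2(e)\zeta_{d(l)}=Q^{1-l}\bigl(c_1(e)+y_lc_2(e)\bigr).$$
By Lemma 6, the contribution of copy $l$ is minimized only by $x^{k_l}$. Thus $x^J$ is the only feasible circulation that minimizes all contributions at once. □

**Theorem 2.**

(i) For all $K\ge2$ and $R\ge1$ there are a network with $m\le10RK^2$ edges and an integer pair exposing $K^R$ circulations, of which any $L$-bit pair exposes at most $t^R$, where
$$t=6+\log(3L+3\log m+7).$$

(ii) For all $m\ge2$ and $L\ge\log m$ there is an instance with at most $m$ edges for which any list of $L$-bit pairs that together expose all its exposed solutions has at least
$$2^{\left\lfloor m/(40\lceil 10+\log L\rceil^2)\right\rfloor}$$
members.

**Proof.** (i) The $K^R$ circulations $x^J$ are distinct, and they are exposed by Lemma 9. Let $c'$ be an $L$-bit pair on the same network, and fix a prefix $k_1,\dots,k_{l-1}$. By Lemma 8, the trees $\mathcal T_J$ of all words with this prefix agree up to level $d(l)$.

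Define a pair $\tilde c$ on $G_0$ as follows. Start from the $c'$-costs on copy $l$. To each edge whose tail was moved, add the $c'$-cost of the tree path from $o$ to that tail, counting backward edges negatively. Then $\tilde c$ is an integer pair, it depends only on the prefix, and $\|\tilde c\|\le m2^L$.

When only $\xi^l$ varies in $\Lambda_J(\xi^1,\dots,\xi^R)$, the flow changes only on copy $l$ and along these paths. The change in each $c'$-criterion equals the change in the corresponding $\tilde c$-criterion of $\xi^l$. All these circulations are feasible by Lemma 9. Hence, if $c'$ exposes $x^J$, then $\tilde c$ exposes $x^{k_l}$ in $G_0$.

By Lemma 7(ii), at most $t$ letters $k_l$ can follow the prefix in words exposed by $c'$. This holds for every prefix, so there are at most $t^R$ such words.

(ii) Take $K=2\lceil10+\log L\rceil$ and $R=\lfloor m/(10K^2)\rfloor$. The case $R=0$ is trivial. Otherwise (i) applies with $t\le6+\log(13L)\le K/2$, so at least $2^R$ pairs are needed. □

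For $L$ polynomial in $m$, the list has $2^{\Omega(m/\log^2m)}$ members. This is optimal up to the factor $\log^2m$ in the exponent. Indeed, each of the at most $3^m$ vertices of $X$ is exposed by a pair with $c_2=0$ and $c_1\in\{0,\pm1\}^E$, chosen according to its tight bounds.

Taking $L=2^{m^{1/3}}$ gives an instance on which every such list, whatever the lengths of its members, occupies $2^{\Omega(m^{1/3})}$ bits.

## 6. Extensions

So far the new costs were free to break ties. We now require them to give exactly the same efficient solutions. Let $\Phi(m)$ be the least number such that, for every network with at most $m$ edges and every integer pair $c$, some integer pair $c'$ satisfies $\operatorname{Eff}(c')=\operatorname{Eff}(c)$ and $\|c'\|\le\Phi(m)$. It is finite by Lemma 1, because there are only finitely many sign patterns.

With ties preserved, $\Gamma$ enforces an equation in place of (10). A *relation* is a tuple of rationals $y_0<y_1<y_2\le y_3<y_4$ with $y_0\in\{-1,0\}$ and

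$$(y_1-y_0)(y_4-y_0)=(y_2-y_0)(y_3-y_0). \tag{13}$$

**Lemma 10.** Let $N$ relations be given, and suppose that the set $Y$ of numbers in them contains $-1$ and $0$. There are a network with $5N$ edges and an integer pair $c$ with the following property. Every integer pair $c'$ with $\operatorname{Eff}(c')=\operatorname{Eff}(c)$ yields an injection $\psi:Y\to\mathbb Q$ that fixes $-1$ and $0$ and preserves all $N$ equations (13). Its values lie in a finite set computable from any upper bound on $\|c'\|$.

**Proof.** Take one copy of $\Gamma$ for each relation, and identify the vertices $o$. In the copy for (13), put $s=(y_2-y_0)/(y_1-y_0)>1$. Give $e_4,e_5$ cost zero, and give $e_1,e_2,e_3$ the costs
$$\alpha=y_2-y,\qquad \beta=s(y-y_1),\qquad \gamma=s(y_3-y)$$
in a parameter $y$. Then
$$\alpha+\beta=(s-1)(y-y_0),\qquad \beta+\gamma=s(y_3-y_1),\qquad \sigma=y_4-y.$$

Substitute $y=1/(1-\lambda)-3$ and multiply all costs by $1-\lambda$. They become affine in $\lambda$, and clearing denominators gives $c$. The members of $Y$ correspond to values $\lambda\in(0,1)$. We write $y=\infty$ for $\lambda=1$, where $(\alpha,\beta,\gamma)$ is a positive multiple of $(-1,s,-s)$. The following ties occur.

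| $y$ | Two optimal solutions | Vanishing cycle cost |
|---|---|---|
| $y_0$ | $(1,2,0)$, $(0,1,0)$ | $\alpha+\beta$ |
| $y_1$ | $(0,1,0)$, $(0,0,0)$ | $\beta$ |
| $y_2$ | $(0,0,0)$, $(1,0,0)$ | $\alpha$ |
| $y_3$ | $(1,0,0)$, $(1,0,1)$ | $\gamma$ |
| $y_4$ | $(1,0,1)$, $(2,1,2)$ | $\sigma$ |
| $\infty$ | $(2,1,2)$, $(2,2,3)$ | $\beta+\gamma$ |

The first row follows from (8), and the last two from (9). In the second and third rows, $\alpha,\beta,\gamma\ge0$. In the fourth, $F=\alpha(x_1-x_2)+(\alpha+\beta)x_2$ with $\alpha\le0<\alpha+\beta$. No cycle cost vanishes identically, so every $y\in Y\cup\{\infty\}$ corresponds to a joint point.

By Lemma 3 there are distinct numbers $\mu_y$ at which $c'$ has the same optimal faces. These faces are products over the copies. Hence the cycle costs of $c'$, which we now denote by the same letters, vanish at the $\mu_y$ as in the table. Also $\beta(\mu_{y_2})>0$, since $(0,0,0)$ is optimal there and $(0,1,0)$ is not.

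Apply (5), write $\eta(y)=1/(\mu_\infty-\mu_y)$, and abbreviate $\eta_i=\eta(y_i)$. The slope of $\hat\beta+\hat\gamma$ is zero, so
$$\hat\beta=s_1(\eta-\eta_1),\qquad \hat\gamma=s_1(\eta_3-\eta),\qquad \hat\alpha=s_2(\eta_2-\eta)$$
for some $s_1\ne0$ and some $s_2$. The rows $y_0$ and $y_4$ give
$$s_2(\eta_2-\eta_0)=s_1(\eta_1-\eta_0),\qquad s_2(\eta_4-\eta_2)=s_1(\eta_3-\eta_1).$$
The first equation shows $s_2\ne0$. Their sum is $s_2(\eta_4-\eta_0)=s_1(\eta_3-\eta_0)$. Together with the first equation, this shows that the $\eta_i$ satisfy (13). That equation is invariant under affine maps, so we may take
$$\psi(y)=\frac{\eta(y)-\eta(0)}{\eta(0)-\eta(-1)}.$$

Since $s_1s_2\neq0$ and $\eta_1\notin\{\eta_2,\eta_3\}$, none of the six cycle costs of $c'$ is identically zero. Each $\mu_y$, including $\mu_\infty$, is thus a fraction whose numerator and denominator are at most $3\|c'\|$ in absolute value. The last assertion follows. □

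It remains to express addition by relations. Recovering addition from multiplication and a shift is a classical device; see Robinson [14]. An *elementary system* consists of equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=\xi''$.

**Lemma 11.** Suppose that an elementary system of $n$ equations has a solution in positive rationals. Then there are at most $20n+50$ relations, involving $-1$, $0$ and all values of this solution, such that every injection $\psi$ as in Lemma 10 maps the solution to a solution.

**Proof.** We use true equations of two kinds: $y\,y'=z\,z'$ among positive rationals, and $(y+1)(y'+1)=(z+1)(z'+1)$ among nonnegative rationals. If $\{y,y'\}=\{z,z'\}$, every map preserves the equation. Otherwise it is a relation after reordering. For each positive number $y$ in the equations listed below, we also add the relation $y\cdot4y=2y\cdot2y$, so that $\psi(y)$ is defined.

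For $y>0$ and $y^\circ=y(y+2)$, the *shift equations* of $y$ are
$$(0+1)(y^\circ+1)=(y+1)(y+1),\qquad 1\cdot y^\circ=y\cdot(y+2).$$
Put $\nu=\psi(1)$. Since $\psi(y)\ne0$, preserving them implies

$$\psi(y+2)=\nu\,(\psi(y)+2). \tag{14}$$

Include the shift equations of $1,2,3,5$, together with $(0+1)(7+1)=(1+1)(3+1)$ and $1\cdot4=2\cdot2$. From (14) we get $\psi(3)=\nu^2+2\nu$ and $\psi(7)=\nu^4+2\nu^3+2\nu^2+2\nu$. We also have $\psi(7)+1=(\nu+1)^3$. Hence $\nu(\nu+1)^2(\nu-1)=0$, and injectivity gives $\nu=1$. Next, $\psi(2)^2=\psi(4)=\psi(2)+2$, and injectivity gives $\psi(2)=2$.

For a product $\xi\xi'=\xi''$ in the solution, include $\xi\cdot\xi'=1\cdot\xi''$. For a sum $\xi+\xi'=\xi''$, put $y=2\xi/\xi'$, and include the shift equations of $y$ together with
$$y\cdot\xi'=2\cdot\xi,\qquad (y+2)\cdot\xi'=2\cdot\xi''.$$
Then $2\psi(\xi'')=(\psi(y)+2)\psi(\xi')=2\psi(\xi)+2\psi(\xi')$.

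We have listed at most $4n+10$ equations, and each causes at most four added relations. □

Hilbert's tenth problem over $\mathbb Q$ asks for an algorithm deciding whether a given polynomial with integer coefficients has a rational zero.

**Theorem 3.** $\Phi$ is bounded above by a computable function if and only if Hilbert's tenth problem over $\mathbb Q$ is decidable.

**Proof.** Suppose that $\Phi$ has a computable bound. Given a polynomial equation, write each unknown as a difference of two new unknowns. Move terms so that both sides have nonnegative coefficients, add 1 to both sides, and name all intermediate sums and products. This gives an elementary system of some size $n$. It has a positive rational solution if the polynomial has a rational zero, and each of its rational solutions gives such a zero.

If the polynomial has a rational zero, Lemmas 10 and 11 show that the system has a solution in a finite set computable from a bound on $\Phi(100n+250)$. Searching that set decides the question.

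Conversely, suppose that the problem is decidable. A rational $h$ is positive if and only if $h(z_1^2+\dots+z_4^2)=1$ has a rational solution, and several equations can be combined into one by summing squares. We can therefore decide which sign patterns of (4) are attained by rational pairs, and hence by integer pairs. For each of these, and each number of edges up to $m$, find an integer pair by enumeration. By Lemma 1, the largest norm found is a computable bound on $\Phi(m)$. □

The preprint [13] proves that Hilbert's tenth problem over $\mathbb Q$ is undecidable. This also follows from the Diophantine definition of $\mathbb Z$ in $\mathbb Q$ in the preprint of Bhargava and Burungale [3]. Given that result, Theorem 3 says that no computable function of $m$ bounds the smallest integer costs with the same efficient solutions as a given integer instance.
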